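# Prototype-based Domain Description: A Direct Proof of Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work gives a short, self-contained proof of Angiulli's theorem that finding a smallest consistent subset for the Prototype-based Domain Description (PDD) rule is NP-hard and, unless P = NP, admits no constant factor approximation. The original proof imports the inapproximability of Dominating Set, which rests on the PCP theorem and on proof systems with small error. The only hardness result used here is the NP-completeness of graph 3-coloring. The reduction consists of an interpolation argument, a parity encoding, and a product of hypergraphs. It needs neither the PCP theorem, nor parallel repetition, nor a low-degree testing theorem.

**Index Terms**—One-class classification, data set condensation, hitting set, hardness of approximation.

## 1 INTRODUCTION

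A one-class classifier learns from examples of a single class which objects to accept. The PDD classifier of Angiulli [1] stores a set of prototypes and accepts the objects close enough to one of them. Since its cost grows with the number of prototypes, one would like to keep a smallest subset that classifies all the prototypes as before. The main theoretical result of [1], its Theorem 3.1, states that this problem is NP-hard and is not in APX. As usual, the second claim is conditional on P ≠ NP.

The proof in [1] is a brief translation from Dominating Set, so the difficulty lies in the result it cites, due to Bellare, Goldwasser, Lund, and Russell [2]. The standard route to that result has three stages: the *PCP theorem* [3], [4], [5], an error reduction such as *parallel repetition* [6], and the *set cover reduction* of Lund and Yannakakis [7].

Several works shorten or bypass parts of this route. Barto and Kozik [8] give a combinatorial proof of hardness for list labelings, but they control the longest list, whereas covering problems charge for the total length. Gap reductions avoiding the PCP theorem are known for coding problems [9], for parameterized Clique, by means of codes that are both locally testable and locally decodable [10], and for parameterized Set Cover [11]. The last of these takes time exponential in the solution size, and so does not give NP-hardness.

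The closest work is the recent algebraic proof of the PCP theorem by Amireddy, Behera, Srinivasan, Sudan, and Willumsgaard [12]. It expresses 3-coloring through polynomials and encodes their restrictions to lines by set-multilinear polynomials of constant degree. Sections 3 and 4 follow the same two-level plan. The proof in [12] also needs the line-point low-degree theorem of [4], a further encoding, and tests for both encodings, and it supplies only the first of the three stages.

The simplification comes from aiming at a covering problem from the start. A cover must meet *every* constraint. It can cheat only by paying for both values of a bit, and such a bit behaves as a visible erasure rather than as a hidden error. The contributions are these:

- A weak form of proof checking, in which a test reads polylogarithmically many bits, is derived from one interpolation argument. No table is ever shown to be close to a multivariate polynomial;
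- These tests are turned into a constant gap for hitting sets of bounded rank, using a parity encoding that is never tested;
- Since the rank is bounded, an exact product formula raises the gap to any constant. This replaces both the second and the third stage.

Section 2 recalls the PDD rule and relates it to hitting sets. Section 3 constructs the tests, and Section 4 converts them into a hypergraph. Section 5 amplifies the gap and proves the theorem. Section 6 compares the argument with earlier ones.

## 2 THE PDD RULE AND ITS CONSISTENT SUBSETS

This section recalls the definitions of [1]. Throughout, d is a metric, $\theta$ is a positive number, and a *prototype set* $P$ is a finite set of pairs $\langle x,r\rangle$, each formed by an object $x$ (a *prototype*) and its *radius* $r$.

**Definition 2.1:** The set $P$ *accepts* an object $y$ if $\mathrm d(x,y)+r\le\theta$ for some $\langle x,r\rangle\in P$. A subset $S\subseteq P$ is *consistent* if $S$ and $P$ accept the same prototypes of $P$.

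The problem $\langle P,\mathrm d,\theta\rangle$ asks for a consistent subset of minimum size. Its *decision version* asks whether this size is at most a given integer. Distances, radii, and $\theta$ are given as rational numbers.

### 2.1 Relationship with hitting sets

**Definition 2.2:** A *hypergraph* $\mathcal H=(V,\mathcal E)$ consists of a finite vertex set $V$ and a nonempty family $\mathcal E$ of nonempty subsets of $V$, called *edges*. Its *rank* is the largest size of an edge. A *hitting set* is a set of vertices meeting every edge, and $\tau(\mathcal H)$ is the minimum size of a hitting set.

The next statement applies the two-valued metric of [1] to the usual encoding of hitting sets as dominating sets.

**Theorem 2.3:** Given $\mathcal H$ and $\theta$, one can build in polynomial time an instance $\langle P,\mathrm d,\theta\rangle$ whose optimum is $\tau(\mathcal H)$.

**Proof.** The prototypes are the vertices and the edges of $\mathcal H$, all with radius zero. Two distinct vertices are at distance $\theta$, and so are an edge and any of its vertices. All other pairs of distinct prototypes are at distance $2\theta$. The triangle inequality holds because nonzero distances lie in $[\theta,2\theta]$. Since $P$ accepts all its prototypes, $S$ is consistent exactly when every prototype is within distance $\theta$ of a member of $S$.

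A hitting set is within distance $\theta$ of every edge and, being nonempty, of every vertex. Hence it is consistent. Conversely, a consistent subset contains, for each edge $e$, either $e$ or a vertex of $e$. Replacing each edge in the subset by one of its vertices gives a hitting set that is no larger. □

## 3 THE LINE FORMULAS

In this section 3-colorability, which is NP-complete [13], is expressed by many small formulas. From now on $G$ is a graph with $n\ge3$ vertices, and $h=\lceil\log_2 n\rceil\ge2$. A *3-CNF formula* is a conjunction of clauses having one to three literals each.

The statement below is a known weak form of proof checking, going back in essence to [14]. The certificate of vanishing on a grid is that of Ben-Sasson and Sudan [15], applied to coloring as in [12]. The voting argument adapts the self-correction step of Rubinfeld and Sudan [16].

**Theorem 3.1:** There are an absolute integer constant $C\ge1$ and a polynomial time algorithm mapping $G$ to 3-CNF formulas $\varphi_1,\dots,\varphi_N$, which may share variables and have at most $h^C$ variables each, such that:

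1. if $G$ is 3-colorable, then some assignment satisfies all the formulas;
2. if some assignment falsifies at most $N/20$ formulas, then $G$ is 3-colorable.

**Proof.** (Parameters) Let $m$ be the least integer with $h^m\ge n$, so that $m\le h$ and $h^m<hn$. Put $\Delta=4h^2$. Let $q$ be the least power of 3 with $q\ge5\Delta$, and let $\mathbb F$ be the field with $q$ elements, constructed by exhaustive search. Then
$$80\le q<60h^2\le h^8,\qquad q^m\le(hn)^8 .$$

Fix $\Omega\subseteq\mathbb F$ of size $h$, put $Z(t)=\prod_{a\in\Omega}(t-a)$, and identify the vertices of $G$ with distinct points of $\Omega^m$. By Lagrange interpolation, every function $\Omega^k\to\mathbb F$ has a unique *extension* to a polynomial of degree less than $h$ in each variable. Let $E$ be the extension of the function on $\Omega^{2m}$ that is 1 on pairs of adjacent vertices and 0 elsewhere. Its total degree is at most $2h^2$.

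A *curve* is a map $\mathbb F\to\mathbb F^k$ whose coordinates are polynomials of degree at most $\Delta$. Two curves agreeing at more than $\Delta$ points are equal.

(Construction) The unknowns are the entries of tables $\chi:\mathbb F^m\to\mathbb F$ and $A_1,\dots,A_{2m}:\mathbb F^{2m}\to\mathbb F$. For $w=(u,v)\in\mathbb F^m\times\mathbb F^m$, with coordinates $w_1,\dots,w_{2m}$, write
$$f(w)=\big(\chi(u),\chi(v),A_1(w),\dots,A_{2m}(w)\big),$$
$$\Gamma(w;\,a,b,\alpha_1,\dots,\alpha_{2m})=E(w)\big((a-b)^2-1\big)-\sum_{i=1}^{2m}Z(w_i)\,\alpha_i .$$
There is one *test* for each pair $(w,y)\in\mathbb F^{2m}\times\mathbb F^{2m}$. It *passes* if
$$t\mapsto f(w+ty)\ \text{ is a curve}\qquad\text{and}\qquad\Gamma(w;f(w))=0 .$$
The number $N=q^{4m}$ of tests is polynomial in $n$.

Represent each table entry by $\lceil\log_2q\rceil$ Boolean variables, through a fixed surjection from bit strings onto $\mathbb F$. Every assignment then describes some tables. The reduction computes the constants $E(w)$ and $Z(w_i)$ in advance. A test reads at most $(2m+2)q$ entries and, by interpolating and comparing, is decided in $h^{O(1)}$ field operations. Each operation is a lookup among $q^2$ cases, so the test is computed by a Boolean circuit of fan-in two and size $h^{O(1)}$.

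The formula of the test has a new variable for each gate, clauses forcing each gate to have the correct value, and a clause forcing the output to be true. It has at most $h^C$ variables for an absolute constant $C$. Its gate variables can be set so as to satisfy it exactly when the test passes.

(Point 1) Color $G$ properly with the elements of the subfield $\mathbb F_3=\{0,1,-1\}$. Give the value 0 to the unused points of $\Omega^m$, and let $\chi$ be the extension, of total degree at most $h^2$. Distinct colors differ by $\pm1$. Hence the polynomial
$$W(w)=E(w)\big((\chi(u)-\chi(v))^2-1\big),$$
of total degree at most $\Delta$, vanishes on $\Omega^{2m}$.

Dividing successively by $Z(w_1),\dots,Z(w_{2m})$ gives $W=\sum_iZ(w_i)A_i+W_0$, where each $A_i$ has total degree at most $\Delta$ and $W_0$ has degree less than $h$ in each variable. Since $W_0$ vanishes on $\Omega^{2m}$, it is zero. With these tables every test passes.

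(Point 2) Take tables failing at most $N/20$ tests. Say that a curve *fits* a map defined on $\mathbb F$ if they agree on at least $2q/3$ points. At most one curve fits a given map, because $q/3>\Delta$.

A direction $y'\in\mathbb F^m$ *votes for $a$ at $u$* if $s\mapsto\chi(u+sy')$ is fitted by a curve whose value at 0 is $a$. Let $\gamma(u)$ be the value for which more than half of all directions vote at $u$, or 0 if there is none. It suffices to show that
$$\gamma(u)-\gamma(v)=\pm1\quad\text{for all adjacent }u,v. \tag{1}$$
Indeed, composing $\gamma$ with an $\mathbb F_3$-linear map $\mathbb F\to\mathbb F_3$ that sends 1 to 1 then gives a proper 3-coloring.

Fix adjacent $u,v$ and put $w=(u,v)$. For $y,z\in\mathbb F^{2m}$, let
$$I=\{s\in\mathbb F:\text{test }(w+sy,z)\text{ passes}\},\qquad J=\{t\in\mathbb F:\text{test }(w+tz,y)\text{ passes}\}.$$
Call $(y,z)$ *good* if $|I|,|J|\ge2q/3$. When $y,z$ are uniform and independent and $s\ne0$, the test $(w+sy,z)$ is uniform. So the expected fraction of $\mathbb F$ outside $I$ is at most $1/20+1/q\le1/16$, and likewise for $J$. By Markov's inequality, $(y,z)$ fails to be good with probability at most $2\cdot3/16<1/2$. Fix $z$ such that $(y,z)$ is good for more than half of all $y$.

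For any such $y$, put $g(s,t)=f(w+sy+tz)$. Then $g(s,\cdot)$ is a curve for $s\in I$, and $g(\cdot,t)$ is a curve for $t\in J$. Choose distinct $t_0,\dots,t_\Delta\in J$, with Lagrange basis polynomials $L_0,\dots,L_\Delta$, and set
$$Q(s,t)=\sum_{i=0}^{\Delta}L_i(t)\,g(s,t_i).$$
This is a curve in either argument when the other is fixed. For $s\in I$, the curves $Q(s,\cdot)$ and $g(s,\cdot)$ agree at $t_0,\dots,t_\Delta$, so they are equal. For $t\in J$, the curves $Q(\cdot,t)$ and $g(\cdot,t)$ therefore agree on $I$, so they are equal too. In particular,
$$Q(0,t)=f(w+tz)\ \ (t\in J),\qquad Q(s,0)=f(w+sy)\ \ (s\in I). \tag{2}$$

By the first equation, $\Lambda=Q(0,\cdot)$ is the unique curve fitting $t\mapsto f(w+tz)$. Thus it does not depend on $y$. Let $a,b$ be the first two coordinates of $\Lambda(0)=Q(0,0)$. Writing $y=(y',y'')$, the second equation shows that $y'$ votes for $a$ at $u$ and that $y''$ votes for $b$ at $v$. This holds for more than half of all $y$, hence for more than half of all $y'$ and of all $y''$. So $\gamma(u)=a$ and $\gamma(v)=b$.

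Finally, $\Gamma(w+tz;\Lambda(t))$ is a polynomial in $t$ of degree at most $3\Delta$. For any one of the above $y$, it vanishes on $J$, by (2) and the second condition of the tests. Since $|J|\ge2q/3>3\Delta$, it also vanishes at $t=0$. There $E(w)=1$ and all $Z(w_i)=0$, whence $(a-b)^2=1$. This proves (1). □

## 4 THE BOX HYPERGRAPH

The formulas are now converted into a hypergraph of bounded rank. The variables of each formula are encoded by the parities of boxes in a cube. This is the private information retrieval scheme of Chor, Goldreich, Kushilevitz, and Sudan [17], and a binary counterpart of the set-multilinear encoding in [12]. Intuitively, each variable can be read in so many disjoint ways that hiding it requires erasing a constant fraction of the encoding.

**Definition 4.1:** For each $j$, place the variables of $\varphi_j$ in distinct cells of the cube $\{1,\dots,h\}^C$. A *box* of $\varphi_j$ is a tuple $(j,X_1,\dots,X_C)$, where the $X_i$ are arbitrary, possibly empty, subsets of $\{1,\dots,h\}$. It *contains* the variables of $\varphi_j$ placed in $X_1\times\dots\times X_C$.

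Let $x$ be a variable of $\varphi_j$, placed in the cell $(a_1,\dots,a_C)$. A *probe* for $x$ is a set of $2^C$ boxes obtained from one box of $\varphi_j$ by deciding in all possible ways, for $i=1,\dots,C$, whether $a_i$ belongs to $X_i$.

A variable occurring in several formulas has probes in each of them. Two properties are needed.

- **(A)** For each variable $x$ of $\varphi_j$, the boxes of $\varphi_j$ are partitioned into probes for $x$.
- **(B)** In a probe for $x$, exactly one box contains $x$, while any other variable is contained in an even number of boxes.

For (A), two boxes of $\varphi_j$ lie in the same probe exactly when they have the same sets $X_i\setminus\{a_i\}$. For (B), the box containing $x$ is the one with $a_i\in X_i$ for all $i$. The cell of any other variable of $\varphi_j$ differs from that of $x$ in some coordinate $i$, and switching the membership of $a_i$ in $X_i$ pairs off the boxes containing it.

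**Theorem 4.2:** Let $\rho=3\cdot2^C$ and $\varepsilon=2^{-C}/20$. From $G$ one can compute in polynomial time a hypergraph $\mathcal H$ of rank at most $\rho$ and a positive integer $K$ such that:

1. if $G$ is 3-colorable, then $\tau(\mathcal H)\le K$;
2. if $\tau(\mathcal H)\le(1+\varepsilon)K$, then $G$ is 3-colorable.

**Proof.** (Construction) Take the formulas of Theorem 3.1, and let $K=N2^{hC}\le N(2n)^C$ be the total number of boxes. Each box $B$ gives two vertices, $(B,0)$ and $(B,1)$. There are two kinds of edges.

- *Box edges.* For each box $B$, include $\{(B,0),(B,1)\}$.
- *Clause edges.* Choose a clause of some formula. For each of its variables $x$, choose a probe $\Pi_x$ in *any* formula where $x$ occurs. Let $U$ be the union of these probes, and choose a labeling $\ell:U\to\{0,1\}$. Whenever the values $x=\bigoplus_{B\in\Pi_x}\ell(B)$ falsify the clause, include the edge $\{(B,1-\ell(B)):B\in U\}$.

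Every edge has at most $\rho$ vertices. Each clause gives at most $K^32^\rho$ choices, so the construction takes polynomial time.

(Point 1) Take an assignment satisfying all the formulas, and let $\ell^*(B)$ be the parity of the number of true variables contained in $B$. The $K$ vertices $(B,\ell^*(B))$ meet every box edge.

By (B), the sum modulo 2 of $\ell^*$ over any probe for $x$ is the value of $x$. So a labeling $\ell$ that defines a clause edge must differ from $\ell^*$ at some $B\in U$. That edge contains $(B,\ell^*(B))$.

(Point 2) Let $T$ be a hitting set with $|T|\le(1+\varepsilon)K$. It includes at least one vertex of every box. Call a box *erased* if $T$ includes both, so that at most $\varepsilon K$ boxes are erased. Every other box $B$ has a unique label $\ell(B)$ with $(B,\ell(B))\in T$.

Call a formula *spoiled* if at least a fraction $2^{-C}$ of its $K/N$ boxes are erased. At most $2^C\varepsilon N=N/20$ formulas are spoiled. By (A), each variable of an unspoiled formula has $2^{-C}K/N$ disjoint probes in that formula, so one of them has no erased box.

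For every variable $x$ having a probe without erased boxes, fix one such probe $\Pi_x$ and set $x=\bigoplus_{B\in\Pi_x}\ell(B)$. Set the remaining variables to 0. If a clause of an unspoiled formula were false, the fixed probes of its variables, labeled by $\ell$, would define a clause edge disjoint from $T$. Hence all unspoiled formulas are satisfied, and $G$ is 3-colorable by Theorem 3.1. □

Note that the labels are never required to resemble a valid encoding. One readable probe per variable is enough, because every combination of probes has its own edges.

## 5 COMPUTATIONAL ANALYSIS

It remains to enlarge the gap $1+\varepsilon$. The tool is the classical substitution of one hypergraph into another, which corresponds to composing monotone Boolean functions. It is used as graph products are used for Independent Set [13], and no novelty is claimed for the product formula.

**Definition 5.1:** The *product* $\mathcal H\circ\mathcal H'$ of $\mathcal H=(V,\mathcal E)$ and $\mathcal H'=(V',\mathcal E')$ has vertex set $V\times V'$. For every $e\in\mathcal E$ and every choice of edges $e_v\in\mathcal E'$, one for each $v\in e$, it has the edge $\bigcup_{v\in e}\{v\}\times e_v$.

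**Theorem 5.2:** $\tau(\mathcal H\circ\mathcal H')=\tau(\mathcal H)\,\tau(\mathcal H')$.

**Proof.** Given $T\subseteq V\times V'$, call $v\in V$ *full* if $\{v':(v,v')\in T\}$ is a hitting set of $\mathcal H'$. An edge $e_v$ with $\{v\}\times e_v$ disjoint from $T$ exists exactly when $v$ is not full. So $T$ is a hitting set of the product exactly when the full vertices form a hitting set of $\mathcal H$. This requires $|T|\ge\tau(\mathcal H)\tau(\mathcal H')$, and the Cartesian product of two minimum hitting sets attains the bound. □

Theorem 3.1 of [1] now follows.

**Theorem 5.3:** The problem $\langle P,\mathrm d,\theta\rangle$ has the following properties, even when all radii are zero and all nonzero distances are $\theta$ or $2\theta$:

1. it is NP-hard, and its decision version is NP-complete;
2. unless P = NP, it has no polynomial time $c$-approximation for any constant $c\ge1$, that is, it lies outside APX.

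**Proof.** Fix $c\ge1$ and an integer $k\ge1$ with $(1+\varepsilon)^k\ge c$. Given $G$, compute $\mathcal H=(V,\mathcal E)$ and $K$ by Theorem 4.2. Put $\mathcal H_1=\mathcal H$ and $\mathcal H_{i+1}=\mathcal H\circ\mathcal H_i$.

Since $\mathcal H$ has rank at most $\rho$, the hypergraph $\mathcal H_k$ has $|V|^k$ vertices and at most $|\mathcal E|^{1+\rho+\dots+\rho^{k-1}}$ edges. Both $\rho$ and $k$ are constants, so it can be listed in polynomial time.

Apply Theorem 2.3 to $\mathcal H_k$. By Theorem 5.2, the resulting instance has optimum $\mathrm{opt}=\tau(\mathcal H)^k$. Therefore
$$\mathrm{opt}\le K^k\ \text{ if $G$ is 3-colorable},\qquad \mathrm{opt}>cK^k\ \text{ otherwise}. \tag{3}$$

(Point 1) With $c=1$, (3) reduces 3-colorability to the decision version. That version is in NP, since consistency is checked by evaluating Definition 2.1 on each prototype.

(Point 2) By (3), a $c$-approximation algorithm returns at most $cK^k$ prototypes exactly when $G$ is 3-colorable. If it runs in polynomial time, then P = NP. □

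## 6 DISCUSSION AND CONCLUSIONS

The hardness theorem of [1] has been proved at full strength, for the same restricted class of instances, by a deterministic reduction from 3-coloring. The text is longer than the reduction printed in [1] because it also replaces everything that reduction cites. In particular, (3) shows that Hitting Set, equivalently Set Cover, is outside APX unless P = NP. Joining the prototypes at distance $\theta$ gives the same conclusion for Dominating Set.

Three parts of the earlier route have disappeared. No low-degree theorem is needed, since colors are defined by voting and each edge of $G$ is checked on a plane through it. No inner verifier or code test is needed, since a hitting set reveals which boxes are unreliable. No parallel repetition or set system gadget is needed, since $\tau$ is exactly multiplicative and bounded rank keeps the product polynomial in size.

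The longer route does prove more in other directions. The present argument yields neither the PCP theorem nor the logarithmic lower bound known for Set Cover [18], and the exponent of its running time grows quickly with $c$. None of this affects the theorem of [1].
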